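\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tnorm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Uad}{\mathcal U_{ad}}
\DeclareMathOperator{\dv}{div}

\title{A Short Proof of Quadratic Growth in the Optimal Control of\\ Stationary Doubly Diffusive Flows with Small Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the second-order sufficiency theorem of Tushar, Khan and Mohan for the box-constrained control of stationary doubly diffusive flows in bounded Lipschitz domains of dimension two or three. As in their work, the reference state satisfies a smallness condition, and the viscosity and buoyancy are $C^3$ with bounded derivatives. The first-order conditions, together with coercivity of the Hessian of the Lagrangian in the feasible directions that vanish on the strongly active sets, then imply quadratic growth of the cost in $L^{4/3}$ on an $L^2$-neighbourhood of the reference control. The proof rests on a maximum norm bound for the increments of temperature and concentration, which follows from the maximum principle for the Laplacian and Hardy's inequality. It needs no stability estimate in fractional Sobolev spaces, and no regularity beyond $H^1$ for the adjoint state or the competing states.
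\end{abstract}

\section{Introduction}

This note concerns the distributed control of a doubly diffusive flow under pointwise bounds on the control. The problem is
\begin{equation}\label{cost}
\min_{U\in\Uad} J(u,y,U)=\frac12\norm{u-u_d}_0^2+\frac12\norm{y-y_d}_0^2+\frac\lambda2\norm{U}_0^2,
\end{equation}
subject to
\begin{equation}\label{pde}
\left\{
\begin{aligned}
K^{-1}u+(u\cdot\nabla)u-\dv(\nu(T)\nabla u)+\nabla p&=F(y)+U&&\text{in }\Omega,\\
\dv u&=0&&\text{in }\Omega,\\
-\dv(D\nabla y)+(u\cdot\nabla)y&=0&&\text{in }\Omega,\\
y=y^D,\quad u&=0&&\text{on }\Gamma.
\end{aligned}
\right.
\end{equation}
The unknowns are the velocity $u$, the pressure $p$, and the pair $y=(T,S)$ of temperature and concentration. The control ranges over
\[
\Uad=\{U\in[L^2(\Omega)]^d:\ U_{a_i}\le U_i\le U_{b_i}\text{ a.e.},\ i=1,\dots,d\},
\]
with bounds $U_{a_i}\le U_{b_i}$ in $L^2(\Omega)$. The targets $u_d,y_d$ are square integrable, $\norm{\cdot}_0$ is the $L^2$-norm, and $\lambda>0$.

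\subsection{Assumptions}\label{sec:assumptions}

We work in the setting of \cite[Sections 1.1 and 4]{TKM}. The set $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded Lipschitz domain with boundary $\Gamma$, and $y^D\in[H^{1/2}(\Gamma)]^2$. The matrix field $K^{-1}$ is measurable, symmetric, bounded and uniformly positive definite. The matrix $D\in\mathbb R^{2\times2}$ is constant and positive definite, and may be nonsymmetric. The functions $\nu:\mathbb R\to\mathbb R$ and $F:\mathbb R^2\to\mathbb R^d$ are $C^3$, their derivatives of orders one to three are bounded, and $0<\nu_1\le\nu\le\nu_2$. We write $\gamma_\nu\ge0$ and $\gamma_F>0$ for Lipschitz constants of $\nu$ and $F$. The smallness condition is stated in \eqref{bounds}--\eqref{small}.

\subsection{Related works}

Second-order conditions formulated with strongly active sets appear in \cite{DHPY} for ordinary differential equations and in \cite{CTU} for elliptic equations. Tr\"oltzsch and Wachsmuth \cite{TW} used them for the Navier--Stokes equations and obtained growth in norms weaker than $L^2$. Another well-known route argues by contradiction with weakly convergent directions; see \cite{CMR} for stationary Navier--Stokes flow and \cite{CT} for an abstract theorem. To apply that theorem, one must first show that the reduced cost is $C^2$ and verify weak continuity properties of its derivatives. Second-order analyses of Boussinesq systems can be found in \cite{JS,GLLY}.

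Tushar, Khan and Mohan \cite{TKM} adapted the method of \cite{TW} to \eqref{cost}--\eqref{pde}. Their list of main contributions culminates in the growth theorem \cite[Theorem 4.3]{TKM}, of which we know no other proof. The obstacle is the variable viscosity. The expansion of the Lagrangian contains integrals of two gradients multiplied by powers of the temperature increment, and $H^1$-norms do not control these. The argument in \cite{TKM} therefore starts from the regularity theory of \cite{TKM2} and relies on three further results:
\begin{itemize}
\item Lipschitz dependence of the state on the control in $H^{3/2+\delta}$ (their Lemma 2.3), derived with fractional Leibniz rules and a bootstrap;
\item $H^{3/2+\delta}$-regularity of the adjoint state (their Remark 3.11);
\item Sobolev estimates for three derivatives of the Lagrangian (their Lemma 4.1).
\end{itemize}

\subsection{Main contributions and outline}

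We prove \cite[Theorem 4.3]{TKM} without any of these three results. The idea is to leave both gradients in $L^2$ and to put the temperature increment in $L^\infty$. Because of cross-diffusion, the scalar maximum principle does not apply directly to the system for $y$. However, each component of $Dy$ solves a Poisson equation whose source is a product of an $H^1$-function and an $L^2$-function, and such a product has a bounded Newtonian potential.

This gives one linear estimate, proved in Section \ref{sec:state}, which controls the state increment, its linearization, and their difference. Section \ref{sec:first} turns the first-order conditions into an exact formula for the increment of the cost. Section \ref{sec:second} deduces the growth theorem (Theorem \ref{thm:main}) under the smallness condition and the second-order condition of \cite{TKM}. The growth constant can be any positive number below $\sigma/2$, where $\sigma$ is the coercivity constant; the constant in \cite{TKM} is $\sigma/16$. We use no result of \cite{TKM,TKM2}, and we do not treat the finite element analysis in \cite{TKM}.

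Two ingredients are borrowed. The splitting of the control increment along the strongly active sets is that of \cite{TW,TKM}. The use of Hardy's inequality against the kernel $1/|x|$ is a classical device of Navier--Stokes theory that goes back to Leray \cite{Leray}; for other pointwise bounds that require no boundary regularity, see \cite{LM}. Our contribution is the observation that this device, applied to $Dy$, replaces the higher regularity theory in the second-order analysis.

\subsection{Notations}

For scalar, vector and matrix fields alike, $(\cdot,\cdot)$ is the inner product of $L^2(\Omega)$, $\norm{\cdot}_1$ is the norm of $H^1(\Omega)$, and $\norm{\cdot}_{L^q}$ is the $L^q(\Omega)$-norm of the Euclidean length. We set
\[
X=\{v\in[H_0^1(\Omega)]^d:\dv v=0\},\qquad Y=[H_0^1(\Omega)]^2 .
\]
Elements of $X\times Y$ are written $z=(\zeta,\mu)$, and $\theta$ is the first (temperature) component of $\mu$. We put
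\[
\tnorm{z}=\norm{\zeta}_1+\norm{\mu}_1+\norm{\mu}_{L^\infty}.
\]
Constants $C$ may depend on the data and on the fixed reference quantities, but never on the competing state or control.

\section{The governing equation}\label{sec:state}

Define
\[
a(y;u,v)=(K^{-1}u,v)+(\nu(T)\nabla u,\nabla v),\qquad
a_D(y,s)=(D\nabla y,\nabla s),\qquad
c(b,r,s)=((b\cdot\nabla)r,s).
\]
A triplet $w=(u,y,U)\in X\times[H^1(\Omega)]^2\times\Uad$ is \emph{admissible} if $y|_\Gamma=y^D$ and
\begin{equation}\label{state}
\left\{
\begin{aligned}
a(y;u,v)+c(u,u,v)-(F(y),v)&=(U,v)&&\forall\,v\in X,\\
a_D(y,s)+c(u,y,s)&=0&&\forall\,s\in Y.
\end{aligned}
\right.
\end{equation}
Let $\alpha_a,\hat\alpha_a>0$ be coercivity constants, so that
\[
a(y;v,v)\ge\alpha_a\norm{v}_1^2,\qquad a_D(s,s)\ge\hat\alpha_a\norm{s}_1^2
\]
for all $y$, all $v\in X$ and all $s\in Y$. Let $C_*$ be the product of the embedding constants of $H^1$ into $L^6$ and $L^3$. H\"older's inequality and integration by parts give
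\begin{equation}\label{tri}
|c(b,r,s)|\le C_*\norm{b}_1\norm{r}_1\norm{s}_1,\qquad c(b,s,s)=0\quad\text{if }b\in X.
\end{equation}

From now on $\bar w=(\bar u,\bar y,\bar U)$ is a fixed admissible triplet that satisfies the following \emph{smallness condition}: there are positive constants $M_u,M_y,M_*$ with
\begin{gather}
\norm{\bar u}_1\le M_u,\qquad \norm{\bar y}_1\le M_y,\qquad
\norm{\theta\nabla\bar u}_0\le M_*\norm{\theta}_1\quad\forall\,\theta\in H_0^1(\Omega),\label{bounds}\\
\alpha_a>C_*\Big(M_u+\frac{(\gamma_\nu M_*+\gamma_F)M_y}{\hat\alpha_a}\Big).\label{small}
\end{gather}

\begin{remark}[Comparison of hypotheses]\label{rem:hyp}
In \cite{TKM}, admissible states lie in $H^{3/2+\delta}$ by definition, and $M$ denotes a bound for that norm. By H\"older's and Sobolev's inequalities, the last bound in \eqref{bounds} then holds with $M_*=C_{p_{2_d}}C_{gn}M$ in their notation. With this value, \eqref{small} is their standing assumption \cite[(2.6)]{TKM}. We impose it only at $\bar w$, and we admit all $H^1$-solutions as competitors.
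\end{remark}

\begin{lemma}[Maximum norm estimate]\label{lem:sup}
Suppose that $\mu\in Y$ satisfies $a_D(\mu,s)=\sum_k c(b_k,r_k,s)$ for all $s\in Y$, with finitely many $b_k\in[H_0^1(\Omega)]^d$ and $r_k\in[H^1(\Omega)]^2$. Then
\[
\norm{\mu}_{L^\infty}\le C\sum_k\norm{b_k}_1\norm{r_k}_1,
\]
where $C$ depends only on $\Omega$ and $D$.
\end{lemma}

\begin{proof}
Let $\Phi(x)=1/(4\pi|x|)$ if $d=3$, and $\Phi(x)=\frac1{2\pi}\log(\operatorname{diam}\Omega/|x|)$ if $d=2$. We first recall why the solution $\psi\in H_0^1(\Omega)$ of $-\Delta\psi=f\in L^{3/2}(\Omega)$ satisfies
\begin{equation}\label{potential}
|\psi(x)|\le P(x):=\int_\Omega\Phi(x-\xi)\,|f(\xi)|\,d\xi\qquad\text{for a.e. }x\in\Omega.
\end{equation}
If $f\in C_c^\infty(\Omega)$, then $P$ is $C^2$, $P\ge0$ on $\overline\Omega$, and $-\Delta(P\pm\psi)=|f|\pm f\ge0$. So \eqref{potential} follows from the weak maximum principle. It extends to all $f$ by density, since $f\mapsto\psi$ and $f\mapsto P$ are continuous maps of $L^{3/2}(\Omega)$ into itself. (For the first map use $L^{3/2}\subset H^{-1}$, and for the second use Young's convolution inequality.)

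As $D$ is constant, $a_D(\mu,s)=(\nabla(D\mu),\nabla s)$. Hence
\[
-\Delta(D\mu)=\sum_k(b_k\cdot\nabla)r_k\in[L^{3/2}(\Omega)]^2.
\]
Applying \eqref{potential} to each component, and then the Cauchy--Schwarz inequality, we get
\[
|(D\mu)_i(x)|\le\sum_k\norm{\Phi(x-\cdot)\,b_k}_0\,\norm{\nabla r_k}_0\qquad\text{for a.e. }x\in\Omega,\quad i=1,2.
\]
Now $\norm{\Phi(x-\cdot)\,b}_0\le C\norm{b}_1$ for $b\in[H_0^1(\Omega)]^d$, uniformly in $x\in\Omega$. For $d=2$ this holds because $\Phi$ is locally in $L^3$ and $H^1\subset L^6$. For $d=3$ it is Hardy's inequality
\[
\int_{\mathbb R^3}\frac{|b(\xi)|^2}{|x-\xi|^2}\,d\xi\le4\int_{\mathbb R^3}|\nabla b|^2\,d\xi ,
\]
applied to the extension of $b$ by zero. Since $D$ is invertible, the lemma follows.
\end{proof}

The difference of two states solves a linear system. For an admissible triplet $w$, let
\[
m_w=\int_0^1\nu'(\bar T+\tau(T-\bar T))\,d\tau,\qquad
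G_w=\int_0^1F'(\bar y+\tau(y-\bar y))\,d\tau .
\]
Then $|m_w|\le\gamma_\nu$, and $G_w$ has operator norm at most $\gamma_F$ at each point. For $z=(\zeta,\mu)\in X\times Y$ define
\begin{align*}
A_w(z,v)&=a(y;\zeta,v)+c(u,\zeta,v)+c(\zeta,\bar u,v)+(m_w\theta\nabla\bar u,\nabla v)-(G_w\mu,v),\\
B_w(z,s)&=a_D(\mu,s)+c(u,\mu,s)+c(\zeta,\bar y,s).
\end{align*}
Subtracting \eqref{state} for $\bar w$ from \eqref{state} for $w$ shows that the increments $z=(u-\bar u,y-\bar y)$ and $h=U-\bar U$ satisfy
\begin{equation}\label{difference}
A_w(z,v)=(h,v),\qquad B_w(z,s)=0\qquad\forall\,(v,s)\in X\times Y.
\end{equation}
The forms $A_{\bar w}$ and $B_{\bar w}$ are those of the state equation linearized at $\bar w$.

\begin{lemma}[Linear estimate]\label{lem:linear}
Let $w$ be admissible, $f\in X'$, $b\in[H_0^1(\Omega)]^d$ and $r\in[H^1(\Omega)]^2$. The system
\[
A_w(z,v)=\langle f,v\rangle,\qquad B_w(z,s)=c(b,r,s)\qquad\forall\,(v,s)\in X\times Y
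\]
has a unique solution $z\in X\times Y$. With $\kappa=\norm{f}_{X'}+\norm{b}_1\norm{r}_1$, it satisfies
\[
\norm{\zeta}_1+\norm{\mu}_1\le C\kappa,\qquad \norm{\mu}_{L^\infty}\le C(1+\norm{u}_1)\kappa .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\alpha_a-C_*M_u$, $\beta_1=\gamma_\nu M_*+\gamma_F$ and $\beta_2=C_*M_y$, so that \eqref{small} reads $\alpha\hat\alpha_a>\beta_1\beta_2$. By \eqref{tri} and \eqref{bounds}, the bilinear form $\beta_2A_w(z,v)+\beta_1B_w(z,s)$ is bounded on $X\times Y$, and
\[
\beta_2A_w(z,\zeta)+\beta_1B_w(z,\mu)\ge
\beta_2\alpha\norm{\zeta}_1^2-2\beta_1\beta_2\norm{\zeta}_1\norm{\mu}_1+\beta_1\hat\alpha_a\norm{\mu}_1^2 .
\]
The right-hand side does not depend on $w$, and it is positive definite because $\alpha\hat\alpha_a>\beta_1\beta_2$. The Lax--Milgram lemma gives existence, uniqueness and the first estimate. The second estimate follows from the first and Lemma \ref{lem:sup}, since
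\[
a_D(\mu,s)=c(b,r,s)-c(u,\mu,s)-c(\zeta,\bar y,s).\qedhere
\]
\end{proof}

We apply this to \eqref{difference}. The embedding $H^1\subset L^4$ gives $\norm{h}_{X'}\le C\norm{h}_{L^{4/3}}$. If $\norm{h}_{L^{4/3}}\le1$, the first estimate yields $\norm{u}_1\le M_u+\norm{\zeta}_1\le C$. The two estimates together then show that
\begin{equation}\label{lipschitz}
\tnorm{(u-\bar u,y-\bar y)}\le C\norm{U-\bar U}_{L^{4/3}}\qquad\text{whenever }\norm{U-\bar U}_{L^{4/3}}\le1 .
\end{equation}

\section{First order necessary optimality conditions}\label{sec:first}

For $\Lambda=(\varphi,\eta)\in X\times Y$, the Lagrangian is
\[
\mathcal L(w,\Lambda)=J(w)-\big[a(y;u,\varphi)+c(u,u,\varphi)-(F(y)+U,\varphi)\big]-\big[a_D(y,\eta)+c(u,y,\eta)\big].
\]
The triplet $\bar w$ satisfies the \emph{first-order conditions} with adjoint state $\bar\Lambda=(\bar\varphi,\bar\eta)\in X\times Y$ if
\begin{align}
A_{\bar w}(z,\bar\varphi)+B_{\bar w}(z,\bar\eta)&=(\bar u-u_d,\zeta)+(\bar y-y_d,\mu)&&\forall\,z\in X\times Y,\label{adjoint}\\
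(g,U-\bar U)&\ge0&&\forall\,U\in\Uad,\label{vi}
\end{align}
where $g=\lambda\bar U+\bar\varphi$. These conditions are a hypothesis of the growth theorem. Equation \eqref{adjoint} says that $\mathcal L_u$ and $\mathcal L_y$ vanish at $(\bar w,\bar\Lambda)$, which is the form used in the proof of \cite[Theorem 4.3]{TKM}. It is the adjoint system of \cite[Theorem 3.8]{TKM}, in which $D$ must be read as $D^\top$ when $D$ is not symmetric.

\begin{lemma}[Increment of the cost]\label{lem:increment}
Assume \eqref{adjoint}--\eqref{vi}. Let $w$ be admissible, with increments $z=(\zeta,\mu)=(u-\bar u,y-\bar y)$ and $h=U-\bar U$. Define $R\in X'$ by
\begin{equation}\label{R}
\begin{aligned}
\langle R,v\rangle={}&c(\zeta,\zeta,v)+\big([\nu(T)-\nu(\bar T)]\nabla\zeta,\nabla v\big)
+\big([\nu(T)-\nu(\bar T)-\nu'(\bar T)\theta]\nabla\bar u,\nabla v\big)\\
&-\big(F(y)-F(\bar y)-F'(\bar y)\mu,v\big).
\end{aligned}
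\end{equation}
Then
\begin{gather}
A_{\bar w}(z,v)=(h,v)-\langle R,v\rangle,\qquad B_{\bar w}(z,s)=-c(\zeta,\mu,s)\qquad\forall\,(v,s)\in X\times Y,\label{remainder}\\
J(w)-J(\bar w)=(g,h)+\frac\lambda2\norm{h}_0^2+\frac12\norm{\zeta}_0^2+\frac12\norm{\mu}_0^2-\langle R,\bar\varphi\rangle-c(\zeta,\mu,\bar\eta).\label{increment}
\end{gather}
Moreover, $g_ih_i\ge0$ a.e. in $\Omega$ for each $i$.
\end{lemma}

\begin{proof}
By the definitions, $(A_w-A_{\bar w})(z,v)=\langle R,v\rangle$ and $(B_w-B_{\bar w})(z,s)=c(\zeta,\mu,s)$. So \eqref{remainder} is a restatement of \eqref{difference}.

Expand the three squares in $J(w)$ about $\bar w$. By \eqref{adjoint} and \eqref{remainder}, the linear terms are
\[
(\bar u-u_d,\zeta)+(\bar y-y_d,\mu)+\lambda(\bar U,h)=(g,h)-\langle R,\bar\varphi\rangle-c(\zeta,\mu,\bar\eta),
\]
which proves \eqref{increment}.

Finally, test \eqref{vi} with the control whose $i$th component equals $U_i$ on $\{g_ih_i<0\}$ and $\bar U_i$ elsewhere, for $i=1,\dots,d$. This shows that each of these sets has measure zero.
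\end{proof}

\section{Second order sufficient optimality conditions}\label{sec:second}

In a direction $(z,h)$ with $\tnorm{z}<\infty$, the second derivative of the Lagrangian is
\[
\mathcal L_{ww}(\bar w,\bar\Lambda)[(z,h)]^2=Q(z)+\lambda\norm{h}_0^2,
\]
where
\begin{align*}
Q(z)={}&\norm{\zeta}_0^2+\norm{\mu}_0^2-2c(\zeta,\zeta,\bar\varphi)-2c(\zeta,\mu,\bar\eta)\\
&-2(\nu'(\bar T)\theta\nabla\zeta,\nabla\bar\varphi)-(\nu''(\bar T)\theta^2\nabla\bar u,\nabla\bar\varphi)+(F''(\bar y)[\mu,\mu],\bar\varphi).
\end{align*}
Use \eqref{tri} in the first line. In the second, estimate $\theta$ and $\mu$ in $L^\infty$ and the gradients in $L^2$. This shows that $Q$ comes from a bilinear form that is bounded in $\tnorm{\cdot}$. Consequently,
\begin{equation}\label{Qlip}
|Q(z)-Q(z')|\le C\big(\tnorm{z}+\tnorm{z'}\big)\tnorm{z-z'}.
\end{equation}

For $\varepsilon>0$, the \emph{strongly active sets} are $\Omega_{\varepsilon,i}=\{x\in\Omega:|g_i(x)|>\varepsilon\}$, $i=1,\dots,d$. The second-order condition of \cite{TKM} requires numbers $\varepsilon,\sigma>0$ such that
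\begin{equation}\label{SSC}\tag{SSC}
\left\{
\begin{aligned}
&Q(z)+\lambda\norm{h}_0^2\ge\sigma\norm{h}_{L^{4/3}}^2\\
&\text{for every }h\in\Uad-\bar U\text{ with }h_i=0\text{ on }\Omega_{\varepsilon,i},\ i=1,\dots,d,\\
&\text{where }z\in X\times Y\text{ solves }A_{\bar w}(z,v)=(h,v),\ B_{\bar w}(z,s)=0\quad\forall\,(v,s)\in X\times Y.
\end{aligned}
\right.
\end{equation}
By Lemma \ref{lem:linear}, this $z$ exists, is unique, and has $\tnorm{z}<\infty$.

\begin{theorem}[Quadratic growth]\label{thm:main}
Let the assumptions of Section \ref{sec:assumptions} hold. Let $\bar w$ be an admissible triplet that satisfies the smallness condition \eqref{bounds}--\eqref{small}, the first-order conditions \eqref{adjoint}--\eqref{vi}, and \eqref{SSC}. Then for every $\vartheta\in(0,\sigma/2)$ there is $\rho>0$ such that
\[
J(w)\ge J(\bar w)+\vartheta\norm{U-\bar U}_{L^{4/3}}^2
\]
for every admissible triplet $w=(u,y,U)$ with $\norm{U-\bar U}_0\le\rho$.
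\end{theorem}

\begin{proof}
Let $w$ be admissible, let $z,h,R$ be as in Lemma \ref{lem:increment}, and suppose that $t:=\norm{h}_{L^{4/3}}\le1$. By \eqref{lipschitz}, $\tnorm{z}\le Ct$.

\emph{Step 1: expansion of the cost.} Since $|\mu|\le Ct$ a.e., Taylor's formula gives, uniformly in $\Omega$,
\begin{align*}
\nu(T)-\nu(\bar T)&=\nu'(\bar T)\theta+O(t^2),\\
\nu(T)-\nu(\bar T)-\nu'(\bar T)\theta&=\tfrac12\nu''(\bar T)\theta^2+O(t^3),\\
F(y)-F(\bar y)-F'(\bar y)\mu&=\tfrac12F''(\bar y)[\mu,\mu]+O(t^3).
\end{align*}
Insert these into \eqref{R} and use $\norm{\zeta}_1\le Ct$. We obtain $\norm{R}_{X'}\le Ct^2$, and \eqref{increment} becomes
\begin{equation}\label{expansion}
J(w)-J(\bar w)=(g,h)+\frac\lambda2\norm{h}_0^2+\frac12Q(z)+O(t^3).
\end{equation}

\emph{Step 2: the second-order condition.} Write $h=h^0+h^1$, where $h^1_i=h_i$ on $\Omega_{\varepsilon,i}$ and $h^1_i=0$ elsewhere, and put $t_1=\norm{h^1}_{L^{4/3}}$. Then
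\[
\norm{h}_0^2=\norm{h^0}_0^2+\norm{h^1}_0^2,\qquad 0\le t-t_1\le\norm{h^0}_{L^{4/3}}\le t .
\]
Since $\bar U+h^0\in\Uad$, condition \eqref{SSC} applies to $h^0$ and its linearized state $z^0$. Thus
\[
Q(z^0)+\lambda\norm{h^0}_0^2\ge\sigma(t-t_1)^2\ge\sigma t^2-2\sigma tt_1 .
\]
By \eqref{remainder}, the difference $z-z^0$ solves the system of Lemma \ref{lem:linear} at $\bar w$, with $f=h^1-R$, $b=-\zeta$ and $r=\mu$. That lemma gives
\[
\tnorm{z^0}\le Ct,\qquad \tnorm{z-z^0}\le C(t_1+t^2).
\]
Hence $Q(z)\ge Q(z^0)-Ctt_1-Ct^3$ by \eqref{Qlip}, and \eqref{expansion} yields
\begin{equation}\label{almost}
J(w)-J(\bar w)\ge\frac\sigma2t^2-Ct^3+\Big[(g,h)+\frac\lambda2\norm{h^1}_0^2-C_1tt_1\Big],
\end{equation}
with a constant $C_1$ independent of $w$.

\emph{Step 3: the strongly active part.} Since $g_ih_i\ge0$ a.e. and $|g_i|>\varepsilon$ on $\Omega_{\varepsilon,i}$, we have $(g,h)\ge\varepsilon\norm{h^1}_{L^1}$. Let $c_0=\min\{\varepsilon,\lambda/2\}$. The inequality $\tau+\tau^2\ge\tau^{4/3}$ for $\tau\ge0$, followed by Young's inequality with exponents $4/3$ and $4$, gives
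\[
(g,h)+\frac\lambda2\norm{h^1}_0^2\ge c_0\int_\Omega\big(|h^1|+|h^1|^2\big)\,dx\ge c_0t_1^{4/3}\ge C_1tt_1-Ct^4 .
\]
So the bracket in \eqref{almost} is at least $-Ct^4$, and
\[
J(w)-J(\bar w)\ge\frac\sigma2t^2-C_2t^3\qquad\text{for }t\le1,
\]
with $C_2>0$ independent of $w$. As $t\le|\Omega|^{1/4}\norm{h}_0$, the theorem holds with
\[
\rho=|\Omega|^{-1/4}\min\{1,(\sigma/2-\vartheta)/C_2\}.\qedhere
\]
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, there are $\vartheta',\rho>0$ such that $J(w)\ge J(\bar w)+\vartheta'\norm{U-\bar U}_0^2$ for all admissible $w$ with $\norm{U-\bar U}_0\le\rho$. In particular, $\bar U$ is a strict local minimizer in the sense of $L^2$.
\end{corollary}

\begin{proof}
Fix $\vartheta$, and take $\rho$ as in the preceding proof. Since $(g,h)\ge0$ and $|Q(z)|\le Ct^2$, formula \eqref{expansion} and the theorem give
\[
\frac\lambda2\norm{h}_0^2\le J(w)-J(\bar w)+Ct^2\le\Big(1+\frac C\vartheta\Big)\big(J(w)-J(\bar w)\big).\qedhere
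\]
\end{proof}

\begin{remark}[The fractional stability estimate]
The proof in \cite{TKM} uses the bound
\[
\norm{u_1-u_2}_{H^{3/2+\delta}}\le C\norm{U_1-U_2}_{L^{4/3}},\qquad 0<\delta\le\tfrac12,
\]
from \cite[(2.9)]{TKM}. There is a reason beyond brevity to avoid it: for $d=3$ it cannot hold with a constant that is uniform over small controls.

To see this, take $y^D=0$, $y=0$, $p=0$ and $u_\ell(x)=\ell^2\psi((x-x_0)/\ell)$, where $x_0\in\Omega$ and $\psi\ne0$ is smooth, solenoidal and compactly supported. Suppose $F(0)=0$, as in \cite{TKM}, and define $U_\ell$ by \eqref{pde}. The controls $U_\ell$ are uniformly bounded and supported in balls of radius $O(\ell)$, so $\norm{U_\ell}_{L^{4/3}}=O(\ell^{9/4})$. Also $u_\ell\to0$ in $H^2$, so the smallness condition holds for small $\ell$. Since $H^{3/2+\delta}\subset L^\infty$, comparison with the zero solution would give $\ell^2=O(\ell^{9/4})$ as $\ell\to0$, which is false. Theorem \ref{thm:main} shows that the growth result is unaffected.
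\end{remark}

\end{document}
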